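\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Sharp Limits of Information Combining for Multi-Agent Systems with Unknown Biases and Reliabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor networks, forecast ensembles and panels of judges must merge biased, noisy reports without seeing the truth. Alamouti and Arjomandi proposed a bound on the gain from learning such biases, in terms of a learnability ratio and an $O(N^{-1/2})$ remainder. This paper asks what the true limit is, and how closely a finite record can approach it when the agents' reliabilities are also unknown.

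For Gaussian errors we determine the limit exactly and the finite-sample term up to universal constants. Beyond the oracle variance, every method pays a floor caused by covariates common to all agents, a cost for learning the biases, and a cost for learning the weights. We prove that the last cost is of order $\min\{h_2,h_3/N\}$, where $h_2$ and $h_3$ are the oracle variances after removing the best agent and the two best agents. The converse holds for all estimators, locally around every variance profile. Under mild sample-size conditions, one closed-form algorithm attains it for all profiles simultaneously. The constants do not depend on the number of agents, their heterogeneity or the covariates. We also show that the earlier bound is neither valid nor tight in general.
\end{abstract}

\section{Introduction}

A system that pools many agents can be far more accurate than any one of them, provided it knows how each agent errs. Usually it does not. Readings shift with operating conditions, some agents are much noisier than others, and no reference is available. Both the corrections and the weights must then be inferred from disagreements among the agents.

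How much of the ideal performance can disagreement recover, and how fast? Two observations lead to the answer. A bias pattern that every agent could exhibit looks exactly like a change in the signal, however predictable it is. And a disagreement between two agents can be attributed only with the help of a third. The speed of learning is therefore set by the precision that remains after the two best agents are removed.

We use the model of Alamouti and Arjomandi \cite{AA}. At times $t=1,\dots,T$, each of $K\ge2$ agents reports
\begin{equation}
Y_{i,t}=\theta_t+f_i(X_{i,t})+\nu_{i,t}+\varepsilon_{i,t}\in\R^d .
\end{equation}
Here $f_i$ is a systematic bias driven by observed covariates, $\nu_{i,t}$ is a stochastic bias, and $\varepsilon_{i,t}$ is noise of variance $\sigma_i^2$. The total bias power per coordinate is $\beta_i^2$, and the learnability ratio $\lambda_i$ is the share due to $f_i$. Let $\eta$ be the relative reduction in mean squared error over plain averaging. Theorem 1 of \cite{AA} states that, with $N$ samples and optimal weights $w_i$,
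\begin{equation}\label{eq:old}
\eta\le\frac{\sum_i w_i\lambda_i\beta_i^2}{\sum_i w_i(\beta_i^2+\sigma_i^2)}+O(N^{-1/2}).
\end{equation}

This paper makes three contributions. First, we replace \eqref{eq:old} by a converse for all estimators whose finite-sample term has the correct sign and order. Second, we give an algorithm that matches this converse without knowing the noise levels. Together these results give
\begin{equation}\label{eq:new}
\eta_{\rm optimal}=1-\frac{h_1+\Phi+\Theta\big(L+\min\{h_2,h_3/N\}\big)}{\MSE_{\rm baseline}}
\end{equation}
in the local minimax sense of Theorem \ref{thm:main}. The oracle variance $h_1$, the floor $\Phi$ and the bias-learning cost $L$ are explicit, and $\Theta$ hides only universal constants. Third, we evaluate the limit for the experiment of \cite{AA}, where it is $0.24$ rather than the predicted $0.63$.

\section{Related Work}

\subsection{Multi-Source Information Fusion}

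With known covariances, generalized least squares is optimal \cite{Aitken}. Grubbs \cite{Grubbs} estimated unknown instrument variances from products of differences among three instruments. Bonald and Combes \cite{BC} estimate the reliability of a binary labeler from two well-chosen peers. Our variance estimator builds on both ideas. It replaces the two peers by two weighted groups and projects out the biases.

The closest successor to \cite{AA} is the work of Kuruzov et al.\ \cite{Kur} on federated clients with random offsets and no covariates. They identify error energies from disagreement when there are at least three clients, and they match a Bayesian minimax bound to first order. Their estimation error is controlled through the average energy of the clients. Ahn \cite{Ahn} derives an asymptotic $1/N$ loss for aggregating ordinal ratings at a fixed regular parameter. We bound the excess over the oracle from both sides at finite $N$, uniformly over all variance profiles.

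\subsection{Bias Correction and Calibration}

It is well known that a bias common to all sources cannot be identified. Recent treatments include \cite{Kur} and Shirota \cite{Shi}, who isolates the smallest bias variance of a weighted average. Our floor is a matrix analogue of that quantity, and its formula is the parallel sum of Anderson and Duffin \cite{AD}. Kackar and Harville \cite{KH} split the error of a plug-in estimator into the known-variance error and an orthogonal excess, which they approximate. We use the same splitting.

\subsection{Theoretical Foundations}

Without biases, our problem is heteroskedastic mean estimation from $K$ observations in dimension $N$. Near-optimal rates are known for the subset-of-signals model \cite{CV,DKLP,HSS}. For general profiles, Compton and Valiant \cite{CV} show that already in dimension two one can come within logarithmic factors of the known-variance accuracy with the best observation omitted, which is our $h_2$. For $N\gtrsim\log K$ we obtain $h_1+O(\min\{h_2,h_3/N\})$, with no logarithmic loss and with a matching local converse.

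The proofs use the diffuse-prior argument for location problems \cite{LC}, the methods of Le Cam and Assouad \cite{Tsy}, and cross-fitting \cite{Cher}. Part (a) of Theorem \ref{thm:main} is classical in substance. Parts (b) and (c) are, to our knowledge, new even without biases.

\section{Theoretical Framework}

\subsection{Bias Decomposition and Reliability}

Throughout, $N=dT$ is the number of scalar readings per agent. The letters $c,C$ denote positive universal constants that may change from line to line.

\begin{definition}[Observation Model]
Fix the covariates. For each of the $d$ coordinates, the $T$ reports of agent $i$ form the vector
\[
Y_i=\theta+e_i,\qquad e_i=f_i+\xi_i,\qquad f_i\sim\mathcal N(0,\Gamma_i),\qquad \xi_i\sim\mathcal N(0,v_iI_T).
\]
All $f_i$ and $\xi_i$ are independent, also across coordinates. The range $V_i$ of $\Gamma_i$ is the span of the agent's covariate features. It has dimension $p_i$ and orthogonal projector $P_i$, and we put $p=\max\{1,p_1,\dots,p_K\}$. In the notation of \cite{AA},
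\[
\alpha_i:=\tr\Gamma_i/T=\lambda_i\beta_i^2,\qquad v_i=(1-\lambda_i)\beta_i^2+\sigma_i^2>0 .
\]
\end{definition}

Thus each bias is a combination of features with Gaussian coefficients, as in the experiments of \cite{AA}. Corollary \ref{cor:det} treats deterministic biases. An estimator is any function of the reports and the $\Gamma_i$. Its error and efficiency are
\[
\MSE(\hat\theta,v)=\sup_{\theta\in\R^{T\times d}}\frac1N\E\|\hat\theta-\theta\|^2,\qquad \eta=1-\frac{\MSE(\hat\theta,v)}{\MSE_{\rm baseline}},
\]
where $\MSE_{\rm baseline}=K^{-2}\sum_i(\alpha_i+v_i)$ is the error of plain averaging. Matrices act on each coordinate separately, and squared norms of data are summed over coordinates.

\begin{definition}[Weight-Learning Cost]
Label the agents so that $v_1\le\dots\le v_K$; the algorithm does not know this order. Define
\[
h_k=\Big(\sum_{i\ge k}1/v_i\Big)^{-1}\quad(k=1,2,3),\qquad \Psi=\min\{h_2,\,h_3/N\},
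\]
with $h_3=\infty$ if $K=2$. Put $w_i=h_1/v_i$ and $u_i=\max\{v_i,h_2\}$. The neighborhood of $v$ is
\[
\mathcal U(v)=\{v':\ v_i/2\le v_i'\le 2u_i\ \text{ for all } i\}.
\]
\end{definition}

For any other positive vector, $h_k(\cdot)$ and $\Psi(\cdot)$ are computed after sorting. They are monotone and homogeneous of degree one. Since $u_i=v_i$ for $i\ge2$ and $u_1\le v_2$, the value of $\Psi$ on $\mathcal U(v)$ stays within a factor $2$ of $\Psi(v)$. We write
\[
\epsilon=\sqrt{\Psi/h_2}\in[N^{-1/2},1].
\]

\subsection{Weight Formulation}

\begin{definition}[Optimal Combiner]
Let $\Sigma_i=\Gamma_i+v_iI$, $\Lambda_i=\Sigma_i^{-1}$, $J=\sum_i\Lambda_i$ and $W_i=J^{-1}\Lambda_i$. The combiner $W(v)Y=\sum_iW_iY_i$ has error $R(v)=\tr J^{-1}/T$. The floor and the bias-learning cost are
\[
\Phi=\min_{\sum_iB_i=I}\frac1T\sum_i\tr(B_i\Gamma_iB_i^\top),\qquad L=R-h_1-\Phi .
\]
\end{definition}

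Write $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)$, and let $D=(Y_i-Y_1)_{i\ge2}$ be the disagreements. A \emph{contrast} is a vector $z=(z_1,\dots,z_K)\in(\R^T)^K$ with $\sum_iz_i=0$. In each coordinate, the linear functionals of $D$ are exactly the variables $z^\top e$ with $z$ a contrast. Their variances are $\|z\|_\Sigma^2=z^\top\Sigma z$.

\begin{lemma}[Basic Properties]\label{lem:basic}
Every contrast satisfies $W\Sigma z=0$, so $We$ is independent of $D$. Moreover,
\begin{equation}\label{eq:contrast}
\max\{\|z_1\|^2,\|z_2\|^2\}\le\frac{\|z\|_\Sigma^2}{h_2},\qquad
\|z_1+z_2\|^2\le\frac{\|z\|_\Sigma^2}{h_3},\qquad
\sum_iu_i\|z_i\|^2\le2\|z\|_\Sigma^2 .
\end{equation}
Finally, $L\ge0$ and
\begin{equation}\label{eq:gain}
\sum_iu_i\|W_i\|_F^2\le5T(h_2+L).
\end{equation}
\end{lemma}

\begin{proof}
We have $W\Sigma z=J^{-1}\sum_iz_i=0$. For arbitrary vectors $x_i$, Cauchy--Schwarz gives
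\begin{equation}\label{eq:cs}
\Big\|\sum_{i\ge k}x_i\Big\|^2\le\frac1{h_k}\sum_{i\ge k}v_i\|x_i\|^2 .
\end{equation}
Together with $\Sigma_i\succeq v_iI$, $h_2\le v_2$ and $u_1\le v_1+h_2$, this yields \eqref{eq:contrast}.

If $\sum_iB_i=I$, expanding the square and using $v_iw_i=h_1$ gives
\begin{equation}\label{eq:pyth}
\sum_iv_i\|B_i\|_F^2=Th_1+\sum_iv_i\|B_i-w_iI\|_F^2 .
\end{equation}
Since $TR=\sum_i\tr(W_i\Gamma_iW_i^\top)+\sum_iv_i\|W_i\|_F^2$, we obtain
\[
Th_1\le\sum_iv_i\|W_i\|_F^2\le T(R-\Phi)=T(h_1+L).
\]
Applying \eqref{eq:cs} to $W_1=I-\sum_{i\ge2}W_i$ gives $h_2\|W_1\|_F^2\le2Th_2+2T(h_1+L)$. Add these two bounds and use $h_1\le h_2$.
\end{proof}

\subsection{Performance Bounds}

\begin{theorem}[Sharp Performance Limit]\label{thm:main}
There are universal constants $c,C,C_0>0$ such that the following hold for all $K\ge2$ and all $\Gamma_1,\dots,\Gamma_K$.
\begin{itemize}
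\item[(a)] For every $v$, every estimator has $\MSE(\hat\theta,v)\ge R(v)=h_1+\Phi+L$. The combiner $W(v)Y$ attains equality.
\item[(b)] Let $T\ge6p$. For every $v$ and every estimator there is $v'\in\mathcal U(v)$ with
\[
\MSE(\hat\theta,v')\ge R(v')+c\,\Psi(v).
\]
\item[(c)] Let $T\ge32p$ and $N\ge C_0\log K$. If $d=1$, assume also $T\ge2\sum_ip_i$. The algorithm of Section \ref{sec:alg}, which does not use $v$, satisfies
\[
\MSE(\hat\theta,v)\le R(v)+C\,(1+L/h_2)\,\Psi(v)\qquad\text{for every } v\in(0,\infty)^K .
\]
\end{itemize}
\end{theorem}

Because $\Psi\le h_2$, the error in (c) exceeds $h_1+\Phi$ by at most $C(L+\Psi)$. By (b), every estimator exceeds $h_1+\Phi$ by at least $c(L+\Psi)$ at some point of each neighborhood. This is the meaning of \eqref{eq:new}. A neighborhood is needed because an estimator could have one particular $v$ built in.

\begin{proof}[Proof of (a) and (b)]
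For a random vector, $\Var$ denotes the sum of the variances of its entries. Part (c) is proved in Section \ref{sec:analysis}.

\textbf{Step 1: Reduction to disagreements.}
Draw the profile $v'$ from a finitely supported prior. Independently draw $\theta\sim\mathcal N(0,s^2I_N)$. The data are equivalent to $(y,D)$ with $y=(\theta+e_1)/s$, and estimating $\theta$ is equivalent to estimating $e_1=Y_1-\theta$. Let $q$ be the density of $(e_1,D)$ and $\varphi$ the standard normal density on $\R^N$. The Bayes risk is
\[
\iint\Big[\min_a\int\|a-x\|^2\varphi(y-x/s)\,q(x,D)\,dx\Big]dy\,dD .
\]
The bracket equals $M_2-\|M_1\|^2/M_0$, where $M_0,M_1,M_2$ are the integrals of $1,x,\|x\|^2$ against $\varphi(y-x/s)q(x,D)$. As $s\to\infty$, dominated convergence replaces $\varphi(y-x/s)$ by $\varphi(y)$ in each of them. Fatou's lemma then gives
\[
N\,\E\,\MSE(\hat\theta,v')\ge\E\Var(e_1\mid D).
\]
Write $e_1=g_{v'}(D)+W(v')e$, where $g_{v'}(D)=\sum_iW_i(v')(Y_1-Y_i)$. By Lemma \ref{lem:basic}, given $(v',D)$ the term $W(v')e$ is centered with second moment $NR(v')$. Therefore
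\begin{equation}\label{eq:bayes}
\max_{v'}\big[\MSE(\hat\theta,v')-R(v')\big]\ge\mathcal V/N,\qquad \mathcal V=\E\Var\big(g_{v'}(D)\mid D\big),
\end{equation}
where the maximum is over the support of the prior. A one-point prior proves (a). For (b) we need a prior on $\mathcal U(v)$ with $\mathcal V\ge cN\Psi$.

\textbf{Step 2: One hidden bit.}
Put $\gamma=1/(12\sqrt N)$. Consider centered Gaussian densities $q_0,q_1$ with covariances $S_0,S_1$. Call them \emph{close} if $S_0^{-1/2}(S_1-S_0)S_0^{-1/2}$ has rank at most $2N$ and norm at most $\gamma$. If its eigenvalues are $x_k$, the relative entropy of $q_1$ from $q_0$ is
\[
\tfrac12\sum_k\big(x_k-\log(1+x_k)\big)\le N\gamma^2=1/144 .
\]
By Pinsker's inequality, the total variation distance is at most $1/12$.

Let $b$ be a fair bit, let $x\sim q_b$, and let $G$ be an affine map. Gaussian fourth moments and Minkowski's inequality give $\E_0\|G\|^4\le3(\E_0\|G\|^2)^2$. Hence, for close densities,
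\begin{equation}\label{eq:bit}
\begin{aligned}
\E\Var(bG(x)\mid x)&=\int\frac{q_0q_1}{2(q_0+q_1)}\|G\|^2\ge\frac14\int\min\{q_0,q_1\}\|G\|^2\\
&\ge\frac14\Big(\E_0\|G\|^2-\sqrt{\E_0\|G\|^4/12}\Big)\ge\frac18\E_0\|G\|^2 .
\end{aligned}
\end{equation}

\textbf{Step 3: Sensitivity of the weights.}
At any positive profile, let $r_i=(\sum_{j\ne i}1/v_j)^{-1}$ and $J_{-i}=J-\Lambda_i$. Differentiating $\tr W_i=T-\tr(J^{-1}J_{-i})$ gives
\[
-\partial_{v_i}\tr W_i=\|\Lambda_iJ^{-1}J_{-i}^{1/2}\|_F^2 .
\]
We bound the three factors in turn.
\begin{itemize}
\item Since $\Lambda_j\succeq(I-P_j)/v_j$, we have $r_iJ_{-i}\succeq I-\sum_{j\ne i}(r_i/v_j)P_j$. The subtracted matrix is positive semidefinite with trace at most $p$. So $\|J_{-i}^{1/2}x\|^2\ge\|x\|^2/(2r_i)$ on a subspace of codimension at most $2p$.
\item We have $J^{-1}\succeq h_1I$, where $h_1=v_ir_i/(v_i+r_i)$.
\item On $V_i^\perp$, which has codimension at most $p$, the map $\Lambda_i$ multiplies by $1/v_i$.
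\end{itemize}
The product thus multiplies squared lengths by at least $h_1^2/(2r_iv_i^2)$ on a subspace of dimension at least $T-3p\ge T/2$. Consequently
\begin{equation}\label{eq:sens}
-\partial_{v_i}\tr W_i\ge\frac{Tr_i}{4(v_i+r_i)^2}=\frac{Tw_i(1-w_i)}{4v_i}.
\end{equation}

\textbf{Step 4: The case $v_1\le2h_2$.}
Let $\zeta=\epsilon h_2/24$ and $v^+=(v_1+\zeta,v_2-\zeta,v_3,\dots,v_K)\in\mathcal U(v)$. Take the uniform prior on $\{v,v^+\}$. By \eqref{eq:contrast}, the variance of a contrast changes by
\[
\zeta\,\big|\|z_1\|^2-\|z_2\|^2\big|\le\zeta\|z_1+z_2\|\big(\|z_1\|+\|z_2\|\big)\le\frac{2\zeta}{\sqrt{h_2h_3}}\|z\|_\Sigma^2\le\gamma\|z\|_\Sigma^2 .
\]
Only two agents are changed, so the covariance of $D$ changes by rank at most $2N$. The two laws of $D$ are therefore close.

Raise $v_1$ first. Along this path $r_1=h_2$, and $v_1+\zeta+h_2\le4h_2$. By \eqref{eq:sens}, $\tr W_1$ falls by at least $T\zeta/(64h_2)$. Lowering $v_2$ then increases $J$, so it cannot raise $\tr W_1=\tr(J^{-1}\Lambda_1)$.

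Let $G(D)=g_{v^+}(D)-g_v(D)=(W(v)-W(v^+))e$. The rows of $W(v)-W(v^+)$ are contrasts. Using \eqref{eq:bit}, \eqref{eq:contrast} and $\|B\|_F^2\ge(\tr B)^2/T$, we get
\[
\mathcal V\ge\frac{dh_2}{8}\|W_1(v)-W_1(v^+)\|_F^2\ge\frac{Nh_2}{8}\Big(\frac{\zeta}{64h_2}\Big)^2=cN\Psi .
\]

\textbf{Step 5: The case $v_1>2h_2$.}
Now every $w_i<1/3$. So $h_1/h_3=1-w_1-w_2>1/3$ and $\Psi\le3h_1/N$. Take $v_i'=(1+\gamma b_i)v_i$ with independent fair bits $b_i$.

The pairs $(b_i,e_i)$ are independent, so the bits remain independent given $e$. The variance of a function of independent variables is at least the sum of the variances of its one-variable conditional means, since these are orthogonal after centering. As $D$ is a function of $e$,
\[
\mathcal V\ge\E\Var\big(W(v')e\mid e\big)\ge\sum_i\E\Var(b_iG_i\mid e),
\]
where
\[
G_i=\E\big[\,W(v')|_{b_i=0}-W(v')|_{b_i=1}\ \big|\ (e_j)_{j\ne i}\big]\,e .
\]
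Fix $(e_j)_{j\ne i}$. Then $G_i$ is affine in $e_i$, and its linear part $H_i$ is an average of matrices $W_i|_{b_i=0}-W_i|_{b_i=1}$. On the box $\prod_j[v_j,(1+\gamma)v_j]$, each variance and each scalar weight is within a factor $13/12$ of its value at $v$. The right side of \eqref{eq:sens} is therefore at least $Tw_i/(8v_i)$ on this box, which gives $\tr H_i\ge T\gamma w_i/8$.

The two laws of $e_i$ are close, and $\E_0\|G_i\|^2\ge dv_i\|H_i\|_F^2$. By \eqref{eq:bit},
\[
\mathcal V\ge\frac{N\gamma^2}{512}\sum_iv_iw_i^2=\frac{N\gamma^2h_1}{512}\ge cN\Psi .\qedhere
\]
\end{proof}

We next evaluate $\Phi$ and $L$. Let $V_0=\bigcap_iV_i$ be the space of bias patterns available to every agent. Let $\mu_1\ge\dots\ge\mu_T\ge0$ be the eigenvalues of $\bar P=\sum_iw_iP_i$.

\begin{theorem}[Floor and Bias-Learning Cost]\label{thm:floor}
Let the columns of $O$ be an orthonormal basis of $V_0$, and let $\Gamma_i^+$ be the pseudoinverse. Then
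\[
\Phi=\frac1T\tr\Big[\Big(O^\top\sum_i\Gamma_i^+O\Big)^{-1}\Big].
\]
In particular, $\Phi=0$ exactly when $V_0=\{0\}$. In that case $\mu_1<1$ and
\[
L\le\frac{h_1}{T}\sum_k\frac{\mu_k}{1-\mu_k}\le\frac{h_1\sum_iw_ip_i}{T(1-\mu_1)} .
\]
If instead $\Gamma_i=\alpha_i\Gamma$ for a common $\Gamma$, with all $\alpha_i>0$, then
\[
\Phi=\Big(\sum_i\frac1{\alpha_i}\Big)^{-1},\qquad L\le\frac pT\sum_iv_i\Big(\frac{\Phi}{\alpha_i}-w_i\Big)^2 .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The floor.}
Put $\Gamma_0=O(O^\top\sum_i\Gamma_i^+O)^{-1}O^\top$, read as zero if $V_0=\{0\}$. For $x\in\R^T$, let $a_i=\Gamma_i^+\Gamma_0x$. Then $x-\sum_ia_i$ lies in $V_0^\perp=\sum_iV_i^\perp$. Adding a suitable vector of $V_i^\perp$ to each $a_i$, we obtain $\sum_ia_i=x$ and $\Gamma_ia_i=\Gamma_0x$ for all $i$. These are the Lagrange conditions for minimizing the convex function $\sum_ia_i^\top\Gamma_ia_i$ subject to $\sum_ia_i=x$. The minimum is thus $x^\top\Gamma_0x$. Summing over the standard basis gives $T\Phi=\tr\Gamma_0$.

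\textbf{Step 2: No common pattern.}
The fixed space of $\bar P$ is $V_0$, so $\mu_1<1$. The bounds follow from $J\succeq(I-\bar P)/h_1$ and $\tr\bar P=\sum_iw_ip_i$.

\textbf{Step 3: Shared covariates.}
Step 1 and $\tr\Gamma=T$ give the value of $\Phi$. The weights $B_i=(\Phi/\alpha_i)P_1+w_i(I-P_1)$ sum to $I$ and have bias error $\Phi$. Their total error is at least $R$, and \eqref{eq:pyth} gives the bound on $L$.
\end{proof}

\begin{corollary}[Deterministic Biases]\label{cor:det}
Let the $f_i$ be arbitrary unknown elements of $V_i$ in each coordinate, and include them in the supremum defining $\MSE$. If $V_0=\{0\}$, then Theorem \ref{thm:main} holds with
\[
\Lambda_i=\frac{I-P_i}{v_i},\qquad \Phi=0,\qquad L=\frac{h_1}{T}\sum_k\frac{\mu_k}{1-\mu_k},
\]
and the algorithm needs only the reports and the spaces $V_i$. If $V_0\ne\{0\}$, every estimator has infinite worst-case error.
\end{corollary}

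\begin{proof}
Suppose $V_0=\{0\}$. Apply Theorem \ref{thm:main} with $\Gamma_i=sP_i$ and let $s\to\infty$. At each profile, $\Lambda_i$, $W_i$ and $R$ converge to the stated versions. A supremum over biases dominates an average, and the finite priors used for (b) do not depend on $s$. So the lower bounds pass to the limit.

The limiting weights annihilate $V_i$, so their error consists of noise alone. This gives equality in (a). For (c), the variance estimates of Section \ref{sec:alg} depend only on the noise and the $V_i$, and hence not on $s$. Given these estimates, the noise part of the error on each fold converges to the error of the limiting combiner. Fatou's lemma gives (c).

Finally, adding an element of $V_0$ to $\theta$ and subtracting it from every $f_i$ leaves the data unchanged. This proves the last claim.
\end{proof}

\begin{corollary}[Sample Requirements]\label{cor:sample}
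Let $K\ge3$. Under the conditions of Theorem \ref{thm:main}(c), the algorithm has $\MSE\le(1+\delta)R$ as soon as
\[
N\ge\frac{C}{\delta\,(1-w_1-w_2)} .
\]
Conversely, let $T\ge6p$ and $\delta<c$. An estimator whose excess over $R(v')$ is at most $\delta h_1(v)$ for all $v'\in\mathcal U(v)$ requires $N\ge c/(\delta(1-w_1-w_2))$.
\end{corollary}

\begin{proof}
We have $(1+L/h_2)\Psi\le R\,\Psi/h_1\le R\,h_3/(Nh_1)$ and $h_1/h_3=1-w_1-w_2$. For the converse, part (b) gives $c\Psi\le\delta h_1<ch_2$. Hence $\Psi=h_3/N$, and the bound on $N$ follows.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{Combining with Two Reference Groups}

Each agent is compared with two disjoint groups of its peers. The groups are balanced so that their variances are $O(h_2)$ and $O(h_3)$, however noisy the worst agents are.

\textbf{Inputs:} The reports and the matrices $\Gamma_i$. In the setting of Corollary \ref{cor:det}, the spaces $V_i$ replace the $\Gamma_i$.

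\textbf{Output:} An estimate $\hat\theta$ of the whole trajectory.

\textbf{Initialization:} Form two folds. If $d\ge2$, divide the coordinates as evenly as possible. If $d=1$, rotate $\R^T$ so that all $V_i$ are supported on the first $\lceil T/2\rceil$ entries, and cut the record there. This is possible because $T\ge2\sum_ip_i$.

In both cases the folds are independent, and $W(v)$ acts on them separately for every $v$. Each fold is an instance of the model with $d'$ coordinates of length $T'\ge16p$, where $d'T'\ge N/3$. Run Steps 1--4 on each fold.

\textit{Step 1: Compute pilot variances.} Restrict the reports and the spaces $V_j$ to the first $\lfloor T'/2\rfloor$ entries. Regress $Y_i-Y_j$ on $V_i+V_j$. Let $S_{ij}$ be the residual sum of squares, pooled over coordinates and divided by its degrees of freedom. Set $m_i=\min_{j\ne i}S_{ij}$. If $K=2$, set $\tilde v_i=m_i$ and go to Step 4.

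\textit{Step 2: Form reference groups.} For each $i$, list the other agents by increasing $m_j$. Assign them alternately to groups $\cA$ and $\cB$, starting with $\cA$. Within each group, take weights $\omega_j\propto1/m_j$ that sum to one.

\textit{Step 3: Estimate variances.} Restrict to the remaining $\lceil T'/2\rceil$ entries, and let $Q_j$ project onto the orthogonal complement of the restricted $V_j$. Put $M_\cA=\sum_{j\in\cA}\omega_jQ_j$, and define $M_\cB$ likewise. Let $\Pi$ project onto $(M_\cA V_i+M_\cB V_i)^\perp$. Set
\[
U_\cA=\Pi\sum_{j\in\cA}\omega_jQ_j(Y_i-Y_j),\qquad
\tilde v_i=\frac{\langle U_\cA,U_\cB\rangle}{d'\tr(M_\cA\Pi M_\cB)},
\]
with $U_\cB$ defined in the same way as $U_\cA$.

\textit{Step 4: Clip.} Let $\ell=\sqrt{h_2(m)\Psi(m)}$. Take $\hat v_i$ to be the point nearest to $\tilde v_i$ in
\[
\big[\max\{\ell,\ m_i/(KN)\},\ 2m_i\big].
\]
The two smallest $m_j$ coincide, so $\ell\le h_2(m)\le\min_jm_j$ and the interval is nonempty.

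\textit{Step 5: Combine.} On each fold, return $W(\hat v)Y$ with $\hat v$ taken from the other fold.

\subsection{Convergence Analysis}\label{sec:analysis}

We use the Hanson--Wright inequality \cite{RV}. For a standard Gaussian vector $g$, a square matrix $F$ and $x>0$,
\begin{equation}\label{eq:hw}
\Pr\big(|g^\top Fg-\tr F|>x\big)\le2\exp\big(-c\min\{x^2/\|F\|_F^2,\ x/\|F\|\}\big).
\end{equation}
The smallest variance cannot always be estimated to relative accuracy. The next lemma gives the weaker control that is enough.

\begin{lemma}[Variance Accuracy]\label{lem:var}
Let $\rho=\max\{1,\max_jv_j/\hat v_j\}$ and $Z_i=\rho\,|\hat v_i-v_i|/(\epsilon u_i)$. Under the conditions of Theorem \ref{thm:main}(c), $\E Z_i^2\le C$ for every $i$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Rare events.}
The regression removes both biases. So $S_{ij}/(v_i+v_j)$ has the law $\chi_n^2/n$, with $n\ge d'(\lfloor T'/2\rfloor-2p)\ge N/12$. Let $\kappa$ be the largest of these ratios and their reciprocals. By \eqref{eq:hw}, $\Pr(\kappa>2)\le K^2e^{-cN}$. For large $C_0$ we have $n\ge32$, and the positive and negative eighth moments of $\chi_n^2/n$ are bounded. Hence $\E\kappa^8\le CK^2$.

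Put $\bar v_i=\max\{v_i,v_2\}$. Since $v_2\le Kh_2$, we have $\bar v_i\le Ku_i$. Also
\begin{equation}\label{eq:pilot}
\bar v_i/\kappa\le m_i\le2\kappa\bar v_i .
\end{equation}
Clipping therefore ensures $\rho\le\kappa KN$ and $|\hat v_i-v_i|\le4\kappa\bar v_i$. Thus $Z_i\le4\kappa^2K^2N^{3/2}$ and $\E Z_i^4\le CK^{10}N^6$.

By Cauchy--Schwarz, an event of probability at most $3K^2e^{-cN}$ contributes at most $CK^6N^3e^{-cN/2}$ to $\E Z_i^2$. This is bounded when $C_0$ is large. For the rest of the proof, condition on pilot values with $\kappa\le2$. They are independent of the noise in the remaining entries.

\textbf{Step 2: Effect of clipping.}
The profiles $\bar v$ and $v$ have the same $h_2$ and $h_3$. By \eqref{eq:pilot},
\[
h_k(m)\le4h_k\quad(k=2,3),\qquad \epsilon h_2/2\le\ell\le4\epsilon h_2,\qquad m_i/(KN)\le4\epsilon u_i,\qquad v_i\le2m_i .
\]
It follows that
\begin{equation}\label{eq:clip}
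|\hat v_i-v_i|\le\min\big\{\,|\tilde v_i-v_i|+4\epsilon u_i,\ \ 8\bar v_i\,\big\}.
\end{equation}

\textbf{Step 3: Concentration for $K\ge3$.}
The projections remove all biases:
\[
U_\cA=\Pi\Big(M_\cA\xi_i-\sum_{j\in\cA}\omega_jQ_j\xi_j\Big).
\]
Only $\xi_i$ is common to $U_\cA$ and $U_\cB$, so $\E\tilde v_i=v_i$. In the identity
\[
I-M_\cA\Pi M_\cB=(I-M_\cA)+M_\cA(I-\Pi)+M_\cA\Pi(I-M_\cB),
\]
each term is a contraction times a positive semidefinite matrix. Their traces are at most $p$, $2p$ and $p$. The denominator of $\tilde v_i$ is thus at least $d'(T'/2-4p)\ge N/12$.

Alternate assignment gives $\cA$ at least half of the pilot precision in the list. It gives $\cB$ at least half of what remains after the first entry. Hence
\[
\sum_{j\in\cA}\frac1{m_j}\ge\frac1{2h_2(m)},\qquad\sum_{j\in\cB}\frac1{m_j}\ge\frac1{2h_3(m)} .
\]
Using $v_j\le2m_j$, we get $\sum_\cA\omega_j^2v_j\le16h_2$ and $\sum_\cB\omega_j^2v_j\le16h_3$. The covariances of $U_\cA$ and $U_\cB$ are therefore at most $16(v_i+h_2)I$ and $16(v_i+h_3)I$.

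Put $s_i=\sqrt{(v_i+h_2)(v_i+h_3)}$. Then $\langle U_\cA,U_\cB\rangle=g^\top Fg$ for a matrix $F$ of rank at most $N$ and norm at most $16s_i$. By \eqref{eq:hw},
\begin{equation}\label{eq:conc}
\Pr(|\tilde v_i-v_i|>xs_i)\le2e^{-cN\min\{x,x^2\}},\qquad \|\tilde v_i-v_i\|_{L^4}\le Cs_i/\sqrt N .
\end{equation}

\textbf{Step 4: Agents with $v_i\ge h_3$.}
Here $s_i\le2v_i$. So \eqref{eq:clip}, \eqref{eq:conc} and $\epsilon\ge N^{-1/2}$ give $\|\hat v_i-v_i\|_{L^4}\le C\epsilon u_i$. Outside an event of probability at most $2Ke^{-cN}$, all these agents have $\tilde v_i\ge v_i/2$, and hence $\hat v_i\ge v_i/2$. Step 1 covers the exceptional event.

\textbf{Step 5: Agents with $v_i<h_3$.}
Such an agent has $i\le2$. Since $1/h_2=1/v_2+1/h_3\le2/v_i$, it has $v_i\le u_i\le2h_2$.

If $\epsilon<1$, then $s_i/\sqrt N\le\sqrt{6h_2h_3/N}=\sqrt6\,\epsilon h_2$. If $\epsilon=1$, which includes $K=2$, then $h_3\ge Nh_2\ge2h_2$, and so $\bar v_i=v_2\le2h_2$. In both cases \eqref{eq:clip} gives $\|\hat v_i-v_i\|_{L^4}\le C\epsilon h_2$. Since $\hat v_i\ge\ell$, the ratio
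\[
v_i/\hat v_i\le1+2|\hat v_i-v_i|/(\epsilon h_2)
\]
has bounded fourth moment.

\textbf{Step 6: Conclusion.}
Step 5 concerns at most two agents. So, off the exceptional event, $\rho$ has bounded fourth moment. The same is true of every $|\hat v_i-v_i|/(\epsilon u_i)$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
\textbf{Step 1: Error decomposition.}
Work on one fold and condition on the other, which fixes $\hat v$. Let $\hat W=W(\hat v)$, and let $\hat\Sigma$ be the corresponding covariance. The error is $We+(\hat W-W)e$, whatever the value of $\theta$. Each row $z$ of $\hat W-W$ is a contrast. By Lemma \ref{lem:basic} the two terms are independent, so each row adds exactly $\|z\|_\Sigma^2$ to the expected squared error.

\textbf{Step 2: Stability of the weights.}
Let $a=(a_1,\dots,a_K)$ be the matching row of $W$. Lemma \ref{lem:basic}, applied at $v$ and at $\hat v$, gives $z^\top\Sigma a=0$ and $z^\top\hat\Sigma(a+z)=0$. Also $\Sigma\preceq\rho\hat\Sigma$. By Cauchy--Schwarz and \eqref{eq:contrast},
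\[
\|z\|_\Sigma^2\le\rho\,z^\top\hat\Sigma z=-\rho\sum_i(\hat v_i-v_i)\langle z_i,a_i\rangle
\le\sqrt2\,\|z\|_\Sigma\Big(\epsilon^2\sum_iZ_i^2u_i\|a_i\|^2\Big)^{1/2}.
\]
Thus $\|z\|_\Sigma^2\le2\epsilon^2\sum_iZ_i^2u_i\|a_i\|^2$.

\textbf{Step 3: Summation.}
Take expectations using Lemma \ref{lem:var}, and sum over all rows and coordinates of both folds. By \eqref{eq:gain},
\[
\MSE(\hat\theta,v)-R(v)\le\frac{C\epsilon^2}{T}\sum_iu_i\|W_i\|_F^2\le C\epsilon^2(h_2+L)=C(1+L/h_2)\Psi .\qedhere
\]
\end{proof}

\section{Numerical Evaluation}

The numbers in this section are evaluations of the formulas above, not simulations.

\subsection{Two Tests of the Earlier Bound}

Take $K=3$, all $\lambda_i=0$ and $v=(1,9,9)$. The right side of \eqref{eq:old} tends to zero. But $\MSE_{\rm baseline}=19/9$ and $R=9/11$, so our algorithm has $\eta\to128/209\approx0.61$. Thus \eqref{eq:old} is false as stated. The error lies in the final simplification of its proof. The preceding expression there, $1-h_1/\MSE_{\rm baseline}$, is a valid bound, and Theorem \ref{thm:main} sharpens it.

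Next take identical agents with identical covariates. Then $W_i=I/K$ and $R=\MSE_{\rm baseline}$. No estimator has $\eta>0$, although both \eqref{eq:old} and the expression just mentioned can be arbitrarily close to one. Neither is tight without ground truth.

\subsection{Example Configuration}

The experiment of \cite{AA} has $K=4$, $d=3$, $T=2000$ and $v=(0.05,\,0.0954,\,0.1475,\,0.292)$. Its biases use six features. These differ between agents only by the phase of one sine--cosine pair, which is a rotation of the coefficients. The $\Gamma_i$ are therefore proportional. The mean squared feature is $0.4223$, so the generated powers are $\alpha=0.4223\,(0.12,\,0.1215,\,0.125,\,0.108)$. Theorem \ref{thm:floor} gives the following values.

\begin{center}
\begin{tabular}{ll}
\toprule
Quantity & Value\\
\midrule
Baseline error & $0.0491$\\
Oracle variance $h_1$ & $0.0246$\\
Floor $\Phi$ & $0.0125$\\
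Bias-learning cost $L$ & at most $4.3\times10^{-5}$\\
Weight-learning cost $\Psi$ & $1.6\times10^{-5}$\\
Efficiency limit $1-R/\MSE_{\rm baseline}$ & $0.24$\\
\bottomrule
\end{tabular}
\end{center}

The limit predicted in \cite{AA} is $0.63$. Using the generated bias powers in place of the nominal ones lowers it to $0.50$, and the floor lowers it to $0.24$. A longer record would not remove the floor. The reported efficiency $0.304$ comes from one draw of the bias coefficients, so it does not conflict with a bound on their average.

\section{Discussion}

\subsection{When to Use Bias Learning}

The learnability ratio does not by itself determine the available gain. Systematic bias can be removed completely only when no bias pattern is available to every agent. With proportional bias covariances, the amount $(\sum_i1/(\lambda_i\beta_i^2))^{-1}$ always remains.

The cost of learning the weights depends on $1-w_1-w_2$, the weight outside the two best agents. For $K\ge3$ equal agents, the relative loss is $O(1/N)$ with no factor of $K$. For two excellent agents among poor ones, the loss stays of order $h_2$ until $N$ reaches $h_3/h_2$. For $K=2$ it never decays.

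\subsection{Limitations and Extensions}

\begin{enumerate}
\item \textbf{Model.} Errors are Gaussian and independent across agents, and the trajectory is unrestricted. Reference measurements or prior knowledge of $\theta$ can lower the limit.
\item \textbf{Side information.} To attain a nonzero floor, the algorithm uses the bias covariances. When $V_0=\{0\}$, Corollary \ref{cor:det} needs only the features.
\item \textbf{Constants and conditions.} The constants are not optimized. We do not know whether the condition $N\ge C_0\log K$, or the extra condition for $d=1$, can be removed. The converse uses neither.
\end{enumerate}

\section{Conclusion}

The best attainable error in combining biased agents without ground truth is the oracle variance, plus a floor from common covariates, plus a term of order $L+\min\{h_2,h_3/N\}$. No estimator improves on this throughout the neighborhood $\mathcal U(v)$ of any variance profile. Under the stated sample-size conditions, one non-iterative algorithm attains it for all profiles at once.

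\end{document}
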